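# Sharp dimension dependence for testing the uniform ball under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among isotropic log-concave laws on $\mathbb R^d$, total variation from the isotropic uniform ball is at most $C_d$ times the mass outside the ball. In fixed dimension the associated testing separation, under Gaussian noise of standard deviation $\sigma\le1$, is $\max\{N^{-1},(\sigma^3/N)^{1/4}\}$. We show that neither statement can be made dimension free. The best constant $C_d$ has order $d$, and it drops to order $d/\log d$ when the exterior mass is at least $\exp(-d^{1/20})$. For large $d$ and $N\le\exp(d^{1/20})$, the separation is
$$\min\Big\{1,\ \frac{d}{\log d}\Big(\frac1N+\frac{\tau^{1/2}+\tau^2}{\sqrt N}\Big)+\frac{\tau^{3/4}+\tau}{N^{1/4}}\Big\},\qquad \tau=\sigma\sqrt d,$$
up to constants independent of $d,N,\sigma$. For larger $N$ this is still a lower bound, and it is accurate within a factor $\log d$. Detecting a small fixed distance thus takes order $d/\log d$ clean observations, and order $d^4/\log^2d$ observations at $\sigma=1$.

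## 1 Introduction

Schubr [1, Theorem 5.1] proved that an isotropic log-concave law with little mass outside the isotropic ball is close to uniform, and found the sharp rate for testing that ball under Gaussian noise. The constants in both results depend on the dimension in an unspecified way. We determine how far they can be improved. The obstruction is that nearly all of the ball lies in a thin shell. A convex change of the angular law then moves the radial law very little, and a tiny dilation repairs the covariance.

Section 2 states the results. Section 3 proves a comparison in Gaussian space, and Section 4 carries it to the ball. Section 5 builds the tests. Section 6 constructs the alternatives for the lower bounds and is independent of Sections 3–5.

## 2 Exterior mass and testing in high dimension

### 2.1 Statement of the results

Put $R=\sqrt{d+2}$ and $B=RB_2$, where $B_2$ is the Euclidean unit ball. Let $g$ be the uniform density on $B$. An *alternative* is a log-concave density $f$ with mean zero and covariance $I$. Write
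$$m(f)=\int_{B^c}f,\qquad \Omega_d(m)=\sup\{\mathrm{TV}(f,g):f\text{ an alternative},\ m(f)\le m\}.$$

**Theorem 2.1.** *There are universal constants $c,C,d_0$ such that, for $d\ge d_0$ and $0<m\le1$,*
$$c\min\{1,dm/\log d\}\le\Omega_d(m)\le C\min\{1,dm\}.$$
*The left side is the exact order when $m\ge\exp(-d^{1/20})$. The right side is the exact order when $m\le m_0(d)$, for some $m_0(d)>0$. In particular, the least constant in $\mathrm{TV}(f,g)\le C_d\,m(f)$ has order $d$.*

Now observe $N$ independent copies of $Y=X+\sigma G$, where $X\sim f$, $G$ is an independent standard Gaussian vector, and $\sigma\in[0,1]$ is known. Fix positive type I and type II error bounds with sum below one. Let $\epsilon_*$ be the infimum of those $\epsilon$ for which some test of $f=g$ meets these bounds against all alternatives with $\mathrm{TV}(f,g)\ge\epsilon$. Set
$$\tau=\sigma\sqrt d,\qquad \delta_N=\frac1N+\frac{\tau^{1/2}+\tau^2}{\sqrt N},\qquad h_N=\frac{\tau^{3/4}+\tau}{N^{1/4}}.$$

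**Theorem 2.2.** *With $c,C,d_0$ depending only on the error bounds, for $d\ge d_0$, $N\ge1$ and $0\le\sigma\le1$,*
$$c\min\{1,h_N+d\delta_N/\log d\}\le\epsilon_*\le C\min\{1,h_N+d\delta_N\}.$$
*The left side is the exact order whenever $N\le\exp(d^{1/20})$. The right side is the exact order when $\sigma=0$ and $N\ge N_0(d)$. All lower bounds use centrally symmetric alternatives.*

For example, the number of observations needed for a sufficiently small fixed separation is as follows.

| noise level | order of $N$ |
|---|---|
| $\sigma\le d^{-3/2}\log d$ | $d/\log d$ |
| $d^{-3/2}\log d\le\sigma\le d^{-1/2}$ | $\sigma d^{5/2}/\log^2d$ |
| $d^{-1/2}\le\sigma\le1$ | $\sigma^4d^4/\log^2d$ |

Outside the ranges where an exact order is stated, we leave a gap of at most a factor $\log d$.

In fixed dimension Theorem 2.2 reduces to the rate in [1], since $(\tau/N)^{1/2}$ is a weighted geometric mean of $1/N$ and $(\tau^3/N)^{1/4}$. The term $h_N$ comes from blurring the boundary, as it does there. The terms carrying $d/\log d$ come from a different family of alternatives.

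The closest high-dimensional result is due to De, Nadimpalli and Servedio [2]. For a Gaussian null and convex truncations, with no noise or moment constraints, they show that $O(d/\epsilon^2)$ observations suffice and $\Omega(d/\epsilon)$ are necessary. Their lower bound uses one random slab. Our isotropic alternatives use many random slabs, in the manner of Nazarov's polytopes [4].

### 2.2 Standard inequalities

Throughout, $d$ is large. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants, which in testing statements may also depend on the error bounds. We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

Marginals of log-concave functions are log-concave (Prékopa), and a real log-concave law of variance one has density at most one. Borell's lemma says that a real log-concave $Z$ with $\mathbb P(|Z|\le a)\ge3/4$ satisfies $\mathbb P(|Z|>ua)\lesssim e^{-cu}$; see [13]. A centered log-concave density satisfies $\sup f\le e^df(0)$ [7]. For a log-concave vector $X$, a polynomial $Q$ of degree at most two, $s>0$ and $y\ge1$, the dilation inequality of [8, 9] gives
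$$\mathbb P\big(|Q(X)|>(2y^2-1)s\big)\le\mathbb P(|Q(X)|>s)^{(y+1)/2}.\tag{1}$$
In particular $\|Q(X)\|_q\lesssim q^2\,\mathbb E|Q(X)|$ for $q\ge1$.

Let $\gamma$ be the standard Gaussian measure, $\Phi$ the normal distribution function, and $P_s$ the Ornstein–Uhlenbeck semigroup. We use the following facts from [10, 11, 12].

- *Isoperimetry.* $\gamma(K+rB_2)\ge\Phi(\Phi^{-1}(\gamma(K))+r)$. Hence the Gaussian perimeter satisfies $\gamma^+(K)\gtrsim p\sqrt{\log(1/p)}$, where $p=\min\{\gamma(K),1-\gamma(K)\}$.
- *Smoothing.* $\|u-P_su\|_{L^1(\gamma)}\lesssim\sqrt s\int|\nabla u|\,d\gamma$, and $|\nabla P_su|\le s^{-1/2}\sup|u|$.
- *$L^1$ Poincaré inequality.* $\mathbb E|u-\mathbb Eu|\lesssim\mathbb E|\nabla u|$ under any law $F\gamma$ with $F$ log-concave. It also holds for the uniform law on $\sqrt dB_2$, which is a projection of the uniform law on the sphere of radius $\sqrt d$ in $\mathbb R^{d+2}$.
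- *Brascamp–Lieb.* Under $e^{-V}\gamma$ with $V$ convex, $\operatorname{Var}u\le\mathbb E[\nabla u^\top(I+\nabla^2V)^{-1}\nabla u]$.
- *Hypercontractivity.* Gaussian polynomials of degree at most $j$ satisfy $\|u\|_q\le q^{j/2}\|u\|_2$ for $q\ge2$.
- *Sudakov.* A set $T$ has a $\delta$-net of size at most $\exp\big(C\delta^{-2}(\mathbb E\sup_{y\in T}G\cdot y)^2\big)$.

### 2.3 A dimension-free convexity estimate

The next lemma adapts the argument of [1, Section 5.2]. Jensen's inequality replaces the pointwise density bounds, which would cost a dimensional constant.

**Lemma 2.3.** *Let $X$ have mean $z$. Suppose that $\mathbb E|\theta\cdot(X-z)|\ge2r_0$ and $\mathbb E|\theta\cdot X|\le C_0$ for all unit $\theta$. Then each point of $z+r_0B_2$ is the mean of a law with density at most $2$ relative to that of $X$. If $V$ is convex and $C^1$, and $\mathbb E[(X-z)\cdot\nabla V]+|\mathbb E\nabla V|\le\eta$, then*
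$$|\nabla V(z)|+\mathbb E|\nabla V|+\mathbb E|X\cdot\nabla V|+\mathbb E|V-V(z)|\le C(r_0,C_0)\,\eta.$$

*Proof.* These means form a compact convex set. With $\varsigma=\operatorname{sign}(\theta\cdot(X-z))$, the density $1+(\varsigma-\mathbb E\varsigma)/2$ moves the mean by at least $r_0$ in direction $\theta$. This proves the first claim.

Put $u=\nabla V(z)$ and $U=V-V(z)-u\cdot(x-z)$. Then $0\le U\le(x-z)\cdot\nabla U$, and the last function has mean at most $\eta$. By Jensen, $U\le2\eta$ on $z+r_0B_2$. Evaluating the supporting plane of $U$ at $x$ on that ball gives
$$r_0|\nabla U(x)|\le(x-z)\cdot\nabla U(x)+2\eta.$$
So $\mathbb E|\nabla U|\lesssim\eta$ and $|u|\lesssim\eta$. The remaining bounds follow from $x\cdot\nabla V=(x-z)\cdot\nabla U+z\cdot\nabla U+u\cdot x$ and the definition of $U$. ∎

## 3 A Gaussian comparison with a logarithmic gain

A log-concave perturbation of the Gaussian lowers the covariance. We show that total variation is logarithmically smaller than the lost trace when that loss is spread over many directions.

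### 3.1 Statement of the result

**Proposition 3.1.** *Let $\pi=F\gamma$ be a probability law with $F$ log-concave, mean $z$ and covariance $I-D$. If $\operatorname{tr}D\le\eta$ and $|z|+\|D\|_{\rm op}\le\zeta$, where $0<\zeta\le\eta/2$, then*
$$\mathrm{TV}(\pi,\gamma)\lesssim\eta/\log(\eta/\zeta).$$

This is an inequality of Kahn–Kalai–Linial type [5] for the convex influences introduced in [3]. That paper proves a bound with the square root of the logarithm for symmetric convex sets and conjectures a full logarithm. We need functions without symmetry, and we prove that form here. Covering a set of gradients by means of its Gaussian width is an idea used by Eldan [6].

### 3.2 Resampling one direction

Put $L_0=\log(\eta/\zeta)$. We may assume $\eta\le L_0$, so that $\zeta\le1/e$. Replacing $F$ by $P_sF$ with $s\downarrow0$, we may take $F=e^{-V}$ with $V$ smooth and of bounded Hessian. Brascamp–Lieb gives $D\ge0$. Integration by parts gives $\mathbb E_\pi\nabla V=-z$ and $\mathbb E_\pi[(X-z)\cdot\nabla V]=\operatorname{tr}D$. By Lemma 2.3,
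$$\int(|\nabla F|+|x\cdot\nabla F|)\,d\gamma\lesssim\eta.\tag{2}$$
The Poincaré inequality now settles bounded $L_0$, so assume that $L_0$ is large.

For a unit vector $\theta$, obtain $G^\theta$ from $G$ by resampling the coordinate $\theta\cdot G$. Put $\mathcal R_\theta(u)=\mathbb E|u(G)-u(G^\theta)|$. We claim that
$$\sup_\theta\mathcal R_\theta(F)\le\beta_0:=C\eta e^{-L_0/6}.\tag{3}$$

Fix $0<s\le1$. Write $P_sF=e^{-V_s}$ and $A=\nabla^2V_s$. Prékopa's theorem and the Gaussian kernel formula give $0\le A\le I/(2s)$. The law $(P_sF)\gamma$ has mean $e^{-s}z$ and covariance $I-e^{-2s}D$. Under it, integration by parts gives
$$\mathbb E[\theta^\top A\theta]=\operatorname{Var}(\partial_\theta V_s)+e^{-2s}\theta^\top D\theta.$$
Brascamp–Lieb bounds the variance by $\mathbb E[\theta^\top A(I+A)^{-1}A\theta]$. Hence $\mathbb E[A(I+A)^{-1}]\le D$, and so $\mathbb EA\le2D/s$. Since $|A\theta|^2\le(\operatorname{tr}A)\,\theta^\top A\theta$, the $L^1$ Poincaré inequality yields
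$$\int|\partial_\theta P_sF|\,d\gamma=\mathbb E|\partial_\theta V_s|\lesssim\zeta+\mathbb E|A\theta|\lesssim\sqrt{\zeta\eta}/s.$$
The same inequality along lines bounds $\mathcal R_\theta(P_sF)$ by this quantity. Together with (2) we get $\mathcal R_\theta(F)\lesssim\sqrt s\,\eta+\sqrt{\zeta\eta}/s$. Taking $s=(\zeta/\eta)^{1/3}$ proves (3).

### 3.3 Convex sets with a large inner ball

For a closed convex set $K$ with outward normal $n$, let $\mathcal I(K)$ be the integral of $x\cdot n$ against Gaussian surface measure on $\partial K$.

**Lemma 3.2.** *Let $L\ge1$, $\sqrt LB_2\subset K$, $p=\gamma(K)\ge e^{-L}$, and $\sup_\theta\mathcal R_\theta(\mathbf 1_K)\le\beta$. Then*
$$p(1-p)\lesssim\mathcal I(K)/L+e^{C_1L}\sqrt\beta.$$

*Proof.* Isoperimetry and $K+\sqrt{2L}B_2\subset3K$ give $\gamma(3K)\ge1/2$. The gauge of $K$ is $1$-Lipschitz, so its Gaussian mean is $O(1)$. By Sudakov, the polar $K^\circ$ has a $\delta$-net of size $n_\delta\le\exp(C/\delta^2)$.

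Let $u=\mathbf 1_K=\sum_ku_k$ be the Hermite decomposition by degree. For an integer $1\le j\le2L$, put $v=\nabla P_{1/j}u$ and $\delta=jL^{-3/2}$. Then $|v|\le\sqrt j$. On $\partial K$ we have $n/(x\cdot n)\in K^\circ$. Averaging against the Mehler kernel therefore gives
$$v=-wy,\qquad y(x)\in K^\circ,\quad w(x)\ge0,\quad\mathbb Ew\le\mathcal I(K).$$
Let $y'=0$ if $|y|\le\delta$, and otherwise let $y'$ be a net point within $\delta$ of $y$. Then $|wy'|\le2\sqrt j$, and
$$\mathbb E|w(y-y')|^2\le\delta\,\mathbb E[w|v|]\le\delta\sqrt j\,\mathcal I(K).$$
Let $W$ be the projection of $v$ on polynomials of degree below $j$. Let $\theta_a$ be the directions of the nonzero net points. From $\mathbb E|W|^2=\mathbb E[v\cdot W]$ we obtain
$$\mathbb E|W|^2\le\delta\sqrt j\,\mathcal I(K)+4\sqrt j\,\mathbb E\max_a|\theta_a\cdot W|.$$

The Hermite terms of $u$ involving the coordinate $\theta\cdot x$ have total squared norm $\mathcal R_\theta(u)/2$. So $\|\theta\cdot W\|_2^2\le j\beta$. Apply hypercontractivity with $q=2+(\log n_\delta)/j\lesssim(L/j)^3$:
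$$\mathbb E\max_a|\theta_a\cdot W|\le n_\delta^{1/q}q^{j/2}\sqrt{j\beta}\le e^{CL}\sqrt\beta.$$
Since $\mathbb E|W|^2=\sum_{k\le j}ke^{-2k/j}\|u_k\|_2^2$, it follows that
$$\sum_{j/2<k\le j}\|u_k\|_2^2\lesssim\sqrt j\,L^{-3/2}\mathcal I(K)+e^{CL}\sqrt\beta.$$
Sum over powers of two $j\le2L$. The remaining degrees satisfy
$$\sum_{k>L}\|u_k\|_2^2\lesssim\|u-P_{1/L}u\|_1\lesssim\gamma^+(K)/\sqrt L\le\mathcal I(K)/L.\qquad∎$$

### 3.4 Integration over levels

Put $K_y=\{F\ge y\}$ and $p_y=\gamma(K_y)$. The layer and coarea formulas give
$$\mathrm{TV}(\pi,\gamma)\le\int p_y(1-p_y)\,dy,\qquad\int|\mathcal I(K_y)|\,dy\lesssim\eta,\qquad\int\mathcal R_\theta(\mathbf 1_{K_y})\,dy\le\beta_0.$$
Take $L=cL_0$ with $c$ small, and put $\beta=e^{-2(C_1+2)L}$.

If $K_y$ does not contain $\sqrt LB_2$, then it lies in a half-space $\{\theta\cdot x\le\sqrt L\}$, and so do all higher level sets. For each of them $\mathcal R_\theta(\mathbf 1_{K_{y'}})\ge\Phi(-\sqrt L)\,p_{y'}$. All such levels together contribute $O(e^L\beta_0)$.

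Consider the other levels. If $\min\{p_y,1-p_y\}\le e^{-L}$, isoperimetry gives
$$\mathcal I(K_y)\ge\sqrt L\,\gamma^+(K_y)\gtrsim Lp_y(1-p_y).$$
Otherwise Lemma 3.2 gives the same conclusion, with its error term absorbed, provided $\sup_\theta\mathcal R_\theta(\mathbf 1_{K_y})\le\beta$. These two kinds of level contribute $O(\eta/L)$.

It remains to bound the length of the set of levels with $\sup_\theta\mathcal R_\theta>\beta$. Split the range of $p_y$ into $O(1/\beta)$ intervals of length at most $\beta/4$. The sets are nested. So if one level in an interval has $\mathcal R_\theta>\beta$, every level in that interval has $\mathcal R_\theta>\beta/2$ for the same $\theta$. The total length is therefore $O(\beta_0/\beta^2)$.

For small $c$, both $e^L\beta_0$ and $\beta_0/\beta^2$ are $O(\eta/L_0)$. This proves Proposition 3.1.

## 4 Inverse bounds at the ball

We control the variation of a density along rays by one weighted integral. That integral bounds the radial part of the discrepancy directly, and it bounds the angular part through Proposition 3.1.

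### 4.1 Statement of the results

For an alternative $f$ and $X\sim f$, put
$$t=\frac{|x|^2-R^2}2,\qquad S=\mathbb E|t|,\qquad\langle\psi\rangle=\mathbb E\big[\psi+d^{-1}X\cdot\nabla\psi\big].$$
Then $\mathbb Et=-1$, and $\|t\|_q\lesssim q^2S$ by (1). Below, $Q$ ranges over the harmonic polynomials $\theta\cdot x$ and $(\theta\cdot x)^2-|x|^2/d$ with $|\theta|=1$, and $k$ is its degree. Borell's lemma gives $\|Q\|_q\lesssim q^2$. Isotropy gives
$$\langle1\rangle=1,\qquad\langle t\rangle=\langle Q\rangle=0,\qquad\langle Qt\rangle=\Big(1+\frac{k+2}d\Big)\mathbb E[Qt].\tag{4}$$

**Lemma 4.1.** *If $m=m(f)$ is below a universal constant, then $S\le1.1$ and $\mathbb E[(1+t)^4;\,t>0]\lesssim m$.*

**Proposition 4.2.** *Let $0\le b\le d$. Let $A$ be a convex function of $t$ with $A\asymp(1+b)\min\{t^2/b,|t|\}$, read as $|t|$ when $b=0$. Suppose that $S\lesssim1$ and*
$$|\langle A\rangle|+d^{-1}|\mathbb E\nabla A|\le\delta,\qquad0<\delta\lesssim1.$$
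*Put $h=\delta+\sqrt{\delta\min\{b,1\}}$.*

*(a) We have $m(f)\lesssim h$ and $\mathrm{TV}(f,g)\lesssim h+d\delta$. The density of $t$ is at most $3$ on $[-1,0]$.*

*(b) If $\delta\ge\exp(-d^{1/20})$, then $|\langle Qa\rangle|\lesssim d^{1/10}\delta$ for each Lipschitz function $a$ of $t$ with $|a|\lesssim A$.*

*(c) If $\delta\ge\exp(-d^{1/20})$ and $|\mathbb E[Qt]|\lesssim d^{4/5}\delta$ for all $Q$, then $\mathrm{TV}(f,g)\lesssim h+d\delta/\log d$.*

### 4.2 Radial moments

We prove Lemma 4.1. We have $S=1+2\mathbb Et_+\le1+C\sqrt m\,S$, so $S\le1.1$ for small $m$. Thus $\mathbb P(t\le-2)\le0.55$, while $\mathbb P(t\le0)\ge0.9$. The function $\rho\mapsto\mathbb P(|X|\le\rho)$ is log-concave. Its logarithmic secant between these two radii gives $\mathbb P(t\le-s)\lesssim e^{-cs}$.

Assume $m>0$. For $s_0=C\log(1/m)$, the event $|t+s_0/2|>s_0/2$ has probability at most $2m$. Apply (1) with $y=1+u/s_0$ to get
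$$\mathbb P(t>2u+u^2)\le2me^{-cu}\qquad(u\ge0).$$
Integration proves the lemma.

### 4.3 Variation along rays

To prove Proposition 4.2, add a small Gaussian vector to $X$ and rescale to isotropy. All quantities in the statement converge as its variance vanishes. So we may take $f=e^{-V}$ with $V$ smooth and of bounded Hessian.

Define the signed measure $\nu=d^{-1}(x\cdot\nabla V)f\,dx$. Integration by parts gives $\int\psi\,d\nu=\langle\psi\rangle$. Since $x\cdot\nabla V\ge V(x)-V(0)\ge-d$,
$$|\nu|\le\nu+2f\,dx,\qquad|\nu|(\mathbb R^d)\le3.\tag{5}$$

Jensen gives $\mathbb EA\ge A(-1)\gtrsim1$, and $A\lesssim|t|+t^2$ gives $\mathbb EA^2\lesssim1$. By Cauchy–Schwarz, the law $Af/\mathbb EA$ gives mass $O(\sqrt u)$ to any slab of width $u$, and its unit linear functionals have bounded first moments. So Lemma 2.3 applies to it. Let $z$ be its mean, so that $|z|\lesssim1$, and put $\eta=d\delta$. Since $\mathbb E[A\nabla V]=\mathbb E\nabla A$ and $\mathbb E[A\,X\cdot\nabla V]=d\langle A\rangle$, we obtain
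$$|\nabla V(z)|+\mathbb E\big[A\,(|\nabla V|+|X\cdot\nabla V|+|V-V(z)|)\big]\lesssim\eta.\tag{6}$$
In particular $\int A\,d|\nu|\lesssim\delta$. Splitting at $|t|=b$ and using Cauchy–Schwarz with (5) gives $\int|t|\,d|\nu|\lesssim h$.

Let $U$ be uniform on $[0,1]$. Integration by parts on each ray shows that $f$ is the $\nu$-mixture of the laws of $U^{1/d}x$. Under each of these laws, $t$ has density at most one on $[-1,0]$. This proves the density bound in (a).

Let $f_*$ have the angular law of $f$ and, independently, the radial law of $g$. It is the $\nu$-mixture of the laws of $U^{1/d}Rx/|x|$. The two laws on the ray through $x$ differ by at most $|t(x)|$ in total variation. Hence
$$m(f)\le\mathrm{TV}(f,f_*)\lesssim h.$$
We may now assume that $h$ is small. Put $B'=\sqrt dB_2=\{t\le-1\}$, so that $g(B')\ge1/e$. Let $\pi$ and $\mu$ be $f$ and $g$ conditioned on $B'$. Conditioning $f_*$ on $B'$ does not change its angular law. Therefore
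$$\mathrm{TV}(f,g)\lesssim h+\mathrm{TV}(\pi,\mu).\tag{7}$$
Since $A\gtrsim1$ on $B'$, (6) also holds with $\mathbb E[A\,\cdot\,]$ replaced by $\mathbb E_\pi$. The $L^1$ Poincaré inequality for $\mu$ gives $\mathrm{TV}(\pi,\mu)\lesssim\mathbb E_\pi|\nabla V|\lesssim\eta$. This proves (a).

For (b), take $q=\lceil d^{1/20}\rceil$. By (5) and homogeneity, $\int Q^{2q}d|\nu|\le(Cq^2)^{2q}$. Also $\int A^2d|\nu|\lesssim\int(1+t^4)\,d|\nu|\lesssim1$. Hölder's inequality gives
$$\int|Q|A\,d|\nu|\le\Big(\int A\,d|\nu|\Big)^{1-1/q}\Big(\int|Q|^qA\,d|\nu|\Big)^{1/q}\lesssim q^2\delta,$$
which proves (b).

For (c), we may assume $\eta\le\log d$. The function $a=\frac d{d+k}\min\{1,(\sqrt d/|x|)^{d+k}\}$ satisfies $\langle Qa\rangle=\mathbb E[Q\mathbf 1_{B'}]$. As a function of $t$, it is bounded and has two bounded derivatives on $t>-1$. So it differs from its tangent line at $t=0$ by $O(\min\{t^2,|t|\})=O(A)$. Now (4), (b) and the hypothesis give
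$$|\mathbb E_\pi Q|\lesssim\eta d^{-1/5}.\tag{8}$$

### 4.4 Small dilations

Put $F=d\pi/d\mu$, extended by zero outside $B'$, and put $\kappa=d^{-1/5}$. We show that
$$\sup F\le e^{C\sqrt d\log d},\qquad\int|F(\lambda x)-F(x)|\,d\mu\lesssim\kappa\eta\quad(1-3\kappa\le\lambda\le1).\tag{9}$$

By (8), the mean of $\pi$ is $o(1)$. Since $\pi\lesssim f$, the first part of Lemma 2.3 and Jensen give $V\le V(z)+C\eta$ on a ball $r_1B_2$ with $r_1\gtrsim1$. Subtract this constant from $V$. Then $V\le0$ on $r_1B_2$ and $\mathbb E_\pi|V|\lesssim\eta$. The tangent plane at $z$ gives $V\ge-C\eta\sqrt d$ on $B'$.

For $\rho\ge1$ define
$$V_\rho(x)=\rho V(x/\rho),\qquad F_\rho=e^{-V_\rho},\qquad Z(\rho)=\int F_\rho\,d\mu.$$
The function $V_\rho(x)$ is jointly convex, and it is nonincreasing in $\rho$ because $V(0)\le0$. So $Z$ is log-concave, with $(\log Z)'(1)=\mathbb E_\pi[X\cdot\nabla V-V]\lesssim\eta$. At $\rho=\sqrt d/r_1$ we have $F_\rho\ge1$ on $B'$. Hence $Z(1)\ge e^{-C\eta\sqrt d}$, which gives the first part of (9). For $1\le\rho\le1+4\kappa$, the same two properties give
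$$\int|F_\rho-F_1|\,d\mu\lesssim\kappa\eta Z(1).\tag{10}$$

It remains to compare $F_\rho$ with $F_\rho^{1/\rho}=F_1(\cdot/\rho)$. Their difference is at most $4\kappa|V_\rho|e^{4\kappa|V_\rho|}F_\rho$. Where $|V_\rho|\le d^{1/10}$, the exponential factor is bounded and
$$F_\rho|V_\rho|\le F_1|V|+(1+d^{1/10})(F_\rho-F_1).$$
The right side has integral $O(\eta Z(1))$.

For the other region, work under $F_\rho\mu/Z(\rho)$ and add an independent standard exponential variable to $V_\rho$. The sum has the log-concave density $e^{-l}\mu(V_\rho\le l)/Z(\rho)$. By (10) and $\mathbb E_\pi|V|\lesssim\log d$, it is $O(\log d)$ with probability at least $3/4$. Borell's lemma then bounds the mean of $|V_\rho|e^{4\kappa|V_\rho|}$ over this region by $C\exp(-cd^{1/10}/\log d)\lesssim\eta$. This proves (9).

### 4.5 Passage to Gaussian space

Write a standard Gaussian vector as $G=\chi X'$. Here $X'\sim\mu$, and $d\chi^2$ is an independent chi-square variable with $d+2$ degrees of freedom. The event $|\chi-1|>\kappa$ has probability $O(e^{-cd^{3/5}})$. By both parts of (9),
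$$\mathbb E|F(\lambda G)-F(X')|\lesssim\kappa\eta\qquad(1-2\kappa\le\lambda\le1-\kappa).\tag{11}$$
So $z_\lambda=\mathbb EF(\lambda G)$ equals $1+O(\kappa\eta)$ on this interval. The mean value theorem gives a $\lambda$ in it with
$$\big|\mathbb E[F(\lambda G)(|G|^2-d)]\big|=\lambda|\partial_\lambda z_\lambda|\lesssim\eta.$$

Let $\tilde\pi=F(\lambda\,\cdot)\gamma/z_\lambda$. Under the weight $F(X')$, unit linear functionals of $G$ have $L^{2q}$ norm $O(q)$, where again $q=\lceil d^{1/20}\rceil$. By (11) and Borell's lemma, the same is true under $\tilde\pi$. Hölder's inequality, with $\kappa\eta\ge e^{-2q}$, gives
$$\mathbb E\big[|F(\lambda G)-F(X')|\,|Q(G)|\big]\lesssim q^2\kappa\eta\lesssim\eta d^{-1/10}.$$
Also $\mathbb E[F(X')Q(G)]=\mathbb E\chi^k\,\mathbb E_\pi Q$, which is bounded by (8).

Thus $\tilde\pi$ meets the hypotheses of Proposition 3.1 with parameters $C\eta$ and $C\eta d^{-1/10}$. Using (11) once more,
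$$\mathrm{TV}(\pi,\mu)\le\mathrm{TV}(\tilde\pi,\gamma)+C\kappa\eta\lesssim\eta/\log d.$$
With (7), this proves (c).

### 4.6 Exterior mass

Let $m(f)\le m$, where we may assume that $m$ is small. Take $b=0$ and $A=|t|$. Isotropy and Lemma 4.1 give
$$\langle A\rangle=2\mathbb E[t+|X|^2/d;\,t>0]\lesssim m,\qquad|\mathbb E\nabla A|=2\big|\mathbb E[X;\,t>0]\big|\lesssim\sqrt d\,m.$$
Proposition 4.2 applies with $\delta=Cm$. When $m\ge\exp(-d^{1/20})$, part (b) with $a=t$ and (4) supply the hypothesis of (c). This proves the upper bounds in Theorem 2.1.

## 5 Tests based on boundary measurements

We estimate the quantities in Proposition 4.2 without bias. Each measurement is a polynomial of degree at most two times a radial function that vanishes deep inside the ball.

### 5.1 The measurements

We may assume that $\delta_N$ is below a small constant, since otherwise the upper bounds are trivial. Put $b=20\tau+1/N$. Then
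$$\delta_N\asymp(1+b)\sqrt{(b+b^2)/N},\qquad(1+b)^2/N\lesssim\delta_N,\qquad\sqrt{\delta_N\min\{b,1\}}\lesssim h_N+\delta_N.\tag{12}$$
Fix a smooth $\alpha_*$ that vanishes on $(-\infty,-1]$ and whose second derivative is a probability density positive exactly on $(-1,1)$. Set
$$\alpha(s)=b\,\alpha_*(s/b),\qquad s(y)=(|y|^2-R^2-\sigma^2d)/2.$$

We now also allow $Q=1$, with $k=0$. On functions of $t$, the $n$-dimensional Laplacian acts as $\Delta_na=|x|^2a''+na'$. It satisfies $\Delta(Qa)=Q\Delta_{d+2k}a$ and $(\Delta_na)'=\Delta_{n+2}a'$. Consequently
$$\mathbb E[Q(Y)\alpha(s(Y))\mid X=x]=Q(x)\alpha_k(t),\qquad\alpha_k^{(j)}(t)=\mathbb E\alpha^{(j)}(s_{d+2k+2j})\quad(j=0,1,2),$$
where $s_n=t+\sigma|x|G_1+\sigma^2(G_1^2+\dots+G_n^2-d)/2$.

For $|t|\le b/4$ and $d\le n\le d+8$, we have $\mathbb E(s_n-t)^2\le3\tau^2$. By Chebyshev, $\alpha_k''\gtrsim1/b$ on that interval and $\alpha_k'(0)\gtrsim1$. Everywhere, $0\le\alpha_k'\le1$ and $0\le\alpha_k''\lesssim1/b$. Hence
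$$r_k=\alpha_k-\alpha_k(0)-\alpha_k'(0)t\asymp\min\{t^2/b,|t|\},\qquad|r_k'|\lesssim\min\{|t|/b,1\}.$$
Take $A=(1+b)r_0$.

Gaussian integration by parts gives $\mathbb E[Q(Y)\varphi_k(Y)]=\langle Q\alpha_k\rangle$, where
$$\varphi_k=\Big(1+\frac kd\Big)\alpha+\frac{|y|^2-\sigma^2(d+2k)}d\,\alpha'-\frac{\sigma^2|y|^2}d\,\alpha''$$
and $\alpha,\alpha',\alpha''$ are evaluated at $s(y)$. With bars denoting sample averages, define
$$T_1=(1+b)\big(\overline{\varphi_0}-\alpha_0(0)\big),\qquad T_2=(1+b)\,\overline{\alpha'(s)Y},\qquad T_3=\overline{\varphi_1Y}.$$
Let $T_4$ be the Hilbert–Schmidt inner product of the averages of $\Xi=\varphi_2(Y)(YY^\top-|Y|^2I/d)$ over two disjoint subsamples of size $\lfloor N/2\rfloor$.

By (4), $\mathbb ET_1=\langle A\rangle$. Also $\mathbb ET_2=\mathbb E\nabla A$ and $\mathbb ET_4=\|\mathbb E\Xi\|_{\rm HS}^2$. All four means vanish under $g$. For $T_1$ this is the divergence theorem, since $A=0$ on $\partial B$. For the others it follows from symmetry.

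The first test rejects when $|T_1|+|T_2|/d>K\delta_N$, for a large constant $K$. If $N\le\exp(d^{1/20})$, we also reject when $|T_3|>Kd^{3/5}\delta_N$ or $T_4>K^2d^{6/5}\delta_N^2$.

### 5.2 Variances and power

We have $|\varphi_k|+\alpha'\lesssim(1+b+s_+)\mathbf 1_{s>-b}$ and $\|s\|_2\lesssim S+b$. So $\operatorname{Var}T_1\lesssim S^2(1+b)^4/N$, which is a small multiple of $S^2$. The bounds on $r_0$ and $r_0'$ give $A+|x|^2A'/d\ge c|t|-C$. Hence $\langle A\rangle\ge cS-C$, and the first test detects every alternative with $S$ above a constant.

Assume from now on that $S\lesssim1$, as is the case under $g$. Put
$$\delta=\delta_N+|\langle A\rangle|+|\mathbb E\nabla A|/d\lesssim1,\qquad v=b+b^2+\delta.$$
The envelope $e=(1+b+s_+)(1+s_+/d)\mathbf 1_{s>-b}$ dominates $(|\varphi_k|+\alpha')(1+|Y|^2/d)$ up to a constant. We claim that
$$\|e\|_4\lesssim1+b,\qquad\mathbb Ee^2\lesssim v.\tag{13}$$
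Given $X$, each fixed moment norm of $s-t$ is $O(b(1+t_+/d))$. This gives the first bound, and the second when $b\ge1$. For $b\le1$ it gives
$$\mathbb Ee^2\lesssim\mathbb E[(1+t)^4;\,t>0]+\mathbb E[\min\{1,b^2/t^2\};\,t\le0].$$
By Lemma 4.1 and Proposition 4.2(a), this is $O(m(f)+b)=O(b+\delta)$.

By (12) and (13), the root mean square errors of $T_1$ and $T_2/d$ are $O(\sqrt{\delta_N\delta})$. Chebyshev shows that the first test has small type I error, and that it has the required power once $\delta/\delta_N$ exceeds a constant. For the remaining alternatives $\delta\lesssim\delta_N$. Proposition 4.2(a) then gives $\mathrm{TV}(f,g)\lesssim h_N+d\delta_N$, which is the upper bound for all $N$.

Now let $N\le\exp(d^{1/20})$ and $\delta\lesssim\delta_N$, so that $v/N\lesssim\delta_N^2$. The error of $T_3$ is $O(\sqrt d\,\delta_N)$. Truncating at $|\theta\cdot Y|\le C\log(2N)$ and using (13) and Borell's lemma gives
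$$\sup_\theta\mathbb E[\varphi_2^2(\theta\cdot Y)^4]\lesssim v\log^4(2N).$$
For an independent copy, $\operatorname{tr}(\Xi\Xi')=\varphi_2(Y)\varphi_2(Y')\big((Y\cdot Y')^2-|Y|^2|Y'|^2/d\big)$. Therefore $\mathbb E[\operatorname{tr}(\Xi\Xi')^2]\lesssim d^2v^2\log^4(2N)$. This expectation bounds the squared Hilbert–Schmidt norm of the covariance operator of $\Xi$. So
$$\operatorname{Var}T_4\lesssim\Lambda\|\mathbb E\Xi\|_{\rm HS}^2+\Lambda^2,\qquad\Lambda=dv\log^2(2N)/N\lesssim d^{11/10}\delta_N^2.$$

The last two tests thus have small type I error. They have the required power unless $|\langle Q\alpha_k\rangle|\lesssim d^{3/5}\delta_N$ for all $Q$ of degrees one and two. In that case use
$$\alpha_k'(0)\langle Qt\rangle=\langle Q\alpha_k\rangle-\langle Qr_k\rangle.$$
Proposition 4.2(b) and (4) give the hypothesis of part (c). Hence $\mathrm{TV}(f,g)\lesssim h_N+d\delta_N/\log d$. This completes the upper bounds in Theorem 2.2.

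## 6 Sharpness

Three families are needed. Random polyhedral potentials give the term $d\delta_N/\log d$, a radial ramp gives $h_N$, and two small cones remove the logarithm at very small distances.

### 6.1 Hellinger bounds for radial laws

Put $\xi=\sqrt d\,(|x|-R)$. Under $g$ it has density
$$p_0(\xi)=\frac{\sqrt d}R\Big(1+\frac\xi{R\sqrt d}\Big)^{d-1},\qquad-R\sqrt d\le\xi\le0.$$
This density is increasing, is at most $e^{\xi/2}$, and is comparable to one on $[-1,0]$.

**Lemma 6.1.** *Let $f$ be a radial density with $\mathbb E|X|^2=d$, under which $\xi$ has density $p_0+D$. Let $H$ be the Hellinger distance between the observation laws for $f$ and $g$.*

*(a) If $0<\tau\le1$ and $D=D_1+D_2$, with $D_1$ supported in $\xi\le0$ and $D_2$ in $[-\tau,\tau]$, then*
$$H\lesssim\Big(\int D_1^2/p_0\Big)^{1/2}+\tau^{-1/2}\Big|\int D_2\Big|+\tau^{-3/2}\int|\xi D_2|.$$

*(b) If $\tau\ge1$ and $D$ is supported in $\xi\le1$, then*
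$$H\lesssim\tau^{-2}\int\xi^2|D|\,p_0(\min\{\xi,-1\})^{-1/2}.$$

*Proof.* The observation has uniform direction, and $|Y|^2$ has the law of $(|X|+\sigma G_1)^2+\sigma^2\chi^2_{d-1}$. So $Y$ is a randomization of $\xi+\tau G_1$. Let $\phi$ be the $N(0,\tau^2)$ density, $q_0=p_0*\phi$, and $\|u\|^2=\int u^2/q_0$. Then $H\le\|D*\phi\|$.

For (a), Cauchy–Schwarz gives $\|D_1*\phi\|^2\le\int D_1^2/p_0$. Integrating $p_0$ over $[-\tau,0]$ gives $q_0(y)\gtrsim\exp(-(|y|/\tau+1)^2/2)$. Hence $\|\phi^{(j)}(\cdot-u)\|\lesssim\tau^{-j-1/2}$ for $|u|\le\tau$ and $j\le1$. Expand $\phi(\cdot-\xi)$ about $\xi=0$ to bound $\|D_2*\phi\|$.

For (b), let $u\le1$ and $u'=\min\{u,-1\}$. Integrating $p_0$ over $[u',u'+1]$ gives
$$q_0(y)\gtrsim p_0(u')\,\tau^{-1}\exp\big(-(|y-u|/\tau+2)^2/2\big).$$
Thus $\|\phi^{(j)}(\cdot-u)\|\lesssim\tau^{-j}p_0(u')^{-1/2}$ for $j\le2$. Expand $\phi(\cdot-\xi)$ to second order. The constant term integrates to zero, and the remainder gives the stated bound. For the linear term, $t=R\xi/\sqrt d+\xi^2/(2d)$ and $\int tD=0$ give $|\int\xi D|\le d^{-1}\int\xi^2|D|$. Since $\tau\le\sqrt d$, this term obeys the same bound. ∎

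### 6.2 Random polyhedral potentials

Put $M=d^{20}$ and $\psi(z)=r(|z|-r)_+$. Let $Z$ be a coordinate of a uniform point on $\partial B$. Its density $p_Z$ is proportional to $(1-z^2/R^2)^{(d-3)/2}$. The quantity $-(\log p_Z)'(z)$ is at least $z/2$ on $(0,R)$ and at most $2z$ on $(0,R/2)$. So for $1\le r\le10\sqrt{\log d}$, the quantities
$$\mathbb P(|Z|>r),\qquad r^{-1}\mathbb E[|Z|;\,|Z|>r],\qquad\mathbb E\psi(Z)^q\quad(1\le q\le4)$$
are all comparable to $p_Z(r)/r$. By continuity, choose $r$ in this range with $M\,\mathbb E\psi(Z)=1$. All these quantities are then comparable to $1/M$.

Let $\Theta=(\theta_1,\dots,\theta_M)$ be independent uniform unit vectors. For $\epsilon$ below a small constant, define
$$W_\Theta=\sum_j\psi(\theta_j\cdot x),\qquad w=\frac{|x|^2-d}d,\qquad F_\Theta=\frac{e^{-\epsilon(W_\Theta+w)}}{Z_\Theta},\qquad f_\Theta=F_\Theta\,g,$$
where $Z_\Theta$ normalizes. On $B$ we have $|w|\le1$, $\mathbb E_gw=0$ and $\mathbb E_g|w|\lesssim1/d$.

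The function $\Psi(|x|)=\mathbb E_\Theta W_\Theta(x)$ is convex and increasing in $|x|$, with $\Psi(R)=1$ and $\Psi'(R)\lesssim(\log d)/R$. By rotation invariance, $1-O(d^{-1}\log d)\le\mathbb E_gW_\Theta\le1$ for every $\Theta$. In particular $e^{-\epsilon}\le Z_\Theta\le e^\epsilon$.

Put $\bar F=\mathbb E_\Theta F_\Theta$, $\bar f=\bar Fg$ and $m=\epsilon(\log d)/d$. Then $\bar F$ is radial and nonincreasing, and $\bar F=1+O(\epsilon)$ by Jensen. The bound on $\Psi'$ gives
$$|\partial_\xi\bar F|\lesssim m,\qquad\text{and hence}\qquad|\bar F-1|\lesssim m(1+|\xi|).\tag{14}$$
The covariance of $\bar f$ is therefore $\bar\Sigma=\lambda^{-2}I$, with $1\le\lambda\le1+O(m/d)$.

Replacing one $\theta_j$ by $\theta_j'$ changes $F_\Theta$ by at most $C\epsilon(\psi(\theta_j\cdot x)+\psi(\theta_j'\cdot x)+1/M)$. This change has norm
$$O(\epsilon/M)\ \text{ in }L^1(g),\qquad O(\epsilon M^{-3/4})\ \text{ in }L^{4/3}(g).\tag{15}$$
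Let $\Sigma_\Theta$ be the covariance of $f_\Theta$. The Efron–Stein inequality gives $\mathbb E\|\Sigma_\Theta-\bar\Sigma\|_{\rm HS}^2\lesssim\epsilon^2d^2/M$. For each $x\in B$, independence gives $\mathbb E_\Theta W_\Theta(x)^4\lesssim1$ and $\mathbb P(W_\Theta(x)=0)\gtrsim1$. So there is an event $\mathcal G$, of probability bounded below, on which
$$\mathbb E_gW_\Theta^4\lesssim1,\qquad g(W_\Theta=0)\gtrsim1,\qquad\|\Sigma_\Theta-\bar\Sigma\|_{\rm HS}\le\epsilon d^{-8}.$$
On $\mathcal G$, a second-order expansion gives $Z_\Theta\le1-\epsilon/2$. Integrating $F_\Theta-1$ over $\{W_\Theta=0\}$, and using $|F_\Theta-1|\lesssim\epsilon(1+W_\Theta)$, we obtain
$$\mathrm{TV}(f_\Theta,g)\gtrsim\epsilon,\qquad\|F_\Theta-1\|_{L^4(g)}\lesssim\epsilon.\tag{16}$$

### 6.3 Restoring isotropy

Fix $\Theta\in\mathcal G$. On symmetric matrices $J$ with $\|J\|_{\rm HS}\le\epsilon d^{-6}$, consider the convex function
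$$\Lambda(J)=\log\mathbb E_{f_\Theta}\exp\big(\operatorname{tr}(J\bar\Sigma)-X^\top JX\big).$$
Its second derivative in a symmetric direction $E$ is the variance of $X^\top EX$ under a law within $O(\epsilon)$ of $g$ in total variation. The fourth moments of the ball give
$$\operatorname{Var}_g(X^\top EX)=\frac{2(d+2)\|E\|_{\rm HS}^2-2(\operatorname{tr}E)^2}{d+4}\ge\frac{4\|E\|_{\rm HS}^2}{d+4}.$$
By (1) and Paley–Zygmund, $X^\top EX$ differs from any given constant by at least half its standard deviation, with $g$-probability bounded below. So for small $\epsilon$ the second derivative is at least $c\|E\|_{\rm HS}^2/d$.

Since $\Lambda(0)=0$ and $\|\nabla\Lambda(0)\|_{\rm HS}\le\epsilon d^{-8}$, the function $\Lambda$ is positive on the boundary of its domain. It therefore has an interior minimizer $J$. The density proportional to $f_\Theta e^{-x^\top Jx}$ is even and has covariance exactly $\bar\Sigma$. It is log-concave, because $J+\epsilon I/d\ge0$. Its Hellinger distance from $f_\Theta$ is $O(\epsilon d^{-5})$.

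Dilate this density by $\lambda$ to get an alternative $f_\Theta^*$. Its density is at most twice the height of $g$, and $\lambda^d=1+O(m)$. By (16),
$$\mathrm{TV}(f_\Theta^*,g)\gtrsim\epsilon,\qquad m(f_\Theta^*)\lesssim\epsilon(\log d)/d.$$
This proves the general lower bound in Theorem 2.1.

### 6.4 Hiding the directions

Take $\epsilon=c_0\min\{1,d\delta_N/\log d\}$ with $c_0$ small. Since $\delta_N\le3d/\sqrt N$, we have $N\epsilon^2\le d^4$. Put
$$\Gamma(\Theta,\Theta')=\mathbb E_g\big[(F_\Theta-\bar F)(F_{\Theta'}-\bar F)/\bar F\big].$$
For fixed $\Theta'\in\mathcal G$, this has mean zero in $\Theta$. By (15), (16) and Hölder, replacing one $\theta_j$ changes it by $O(\epsilon^2M^{-3/4})$. The bounded differences inequality gives
$$\mathbb E_\Theta e^{2N\Gamma}\le\exp(CN^2\epsilon^4M^{-1/2})\le\exp(Cd^{-2}).$$
Since $\mathbb E_\Theta e^{N\Gamma}\ge1$, it follows that $\mathbb E_\Theta|e^{N\Gamma}-1|\lesssim1/d$.

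Mix the laws $f_\Theta^{\otimes N}$ over $\Theta$ conditioned on $\mathcal G$. The chi-square divergence of this mixture from $\bar f^{\otimes N}$ is
$$\mathbb E\big[(1+\Gamma)^N\mid\Theta,\Theta'\in\mathcal G\big]-1\lesssim1/d.$$
The corrections of Section 6.3 cost $O(\sqrt N\epsilon d^{-5})=O(d^{-3})$ in total variation. Let $\bar f^*$ be the dilation of $\bar f$ by $\lambda$. Then the mixture of the laws $(f_\Theta^*)^{\otimes N}$ is within $O(d^{-1/2})$ of $(\bar f^*)^{\otimes N}$. Adding noise does not increase this distance.

It remains to compare $\bar f^*$ with $g$ after noise. By (14), its radial difference satisfies $|D|\lesssim m(1+|\xi|)p_0$ for $\xi\le0$. For $\xi>0$, $D$ is bounded and supported in $[0,Cm]$. So $H^2\lesssim m$ at every noise level. Lemma 6.1 gives $H^2\lesssim m^2/\tau$ when $Cm\le\tau\le1$, and $H^2\lesssim m^2/\tau^4$ when $\tau\ge1$. Altogether,
$$H^2\lesssim\frac{m^2}{m+\tau+\tau^4}.$$
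The right side increases with $m$, and $m\le c_0\delta_N$. Hence $NH^2\lesssim c_0$.

For small $c_0$ and large $d$, the observed mixture and the null differ in total variation by less than one minus the sum of the error bounds. No test meets both bounds, so $\epsilon_*\gtrsim\min\{1,d\delta_N/\log d\}$.

### 6.5 A radial ramp

If $\tau<1/N$, then $h_N\le2\delta_N$ and the preceding bound suffices. Otherwise put $h=c_0\min\{1,h_N\}$. Consider the density proportional to
$$\min\{1,(h-\xi)_+/(2h)\}.$$
It is concave on its support, hence log-concave. The ramp differs from $\mathbf 1_{\xi\le0}$ by an odd function supported in $[-h,h]$. So the normalizing constant and the mean of $t$ change by $O(h^2)$. A dilation by $1+O(h^2/d)$ restores isotropy and moves the ends of the ramp by $O(h^2)$.

The resulting alternative has exterior mass $\gtrsim h$. Its radial difference is $D=c_hp_0+D_2$, where $|c_h|\lesssim h^2$ and $D_2$ is bounded, supported in $[-2h,2h]$, and of integral $-c_h$. If $\tau\le1$, then $2h\le\tau$, and Lemma 6.1(a) gives $H\lesssim h^2\tau^{-3/2}$. If $\tau\ge1$, part (b) gives $H\lesssim h^2\tau^{-2}$. In both cases $NH^2\lesssim c_0^4$, so $\epsilon_*\gtrsim\min\{1,h_N\}$. This completes the general lower bound in Theorem 2.2.

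### 6.6 Two small cones

Fix $d$ and let $\epsilon\downarrow0$. The $o(\cdot)$ terms below may depend on $d$. Let $K$ be the convex hull of $B$ and the points $\pm(1+a)Re_1$, and put $u=|K\setminus B|/|B|$. As $a\downarrow0$, $u$ decreases continuously to zero and the added region shrinks to the two poles.

Consider the measure $|B|^{-1}e^{-\epsilon x_1^2}\mathbf 1_K\,dx$, with $u=O(\epsilon)$. The fourth moments of the ball show that it integrates $x_1^2-|x|^2/d$ to
$$\frac{(d+2)(d-1)}d\Big(u-\frac{2\epsilon}{d+4}\Big)+o(\epsilon),$$
and integrates $|x|^2-d$ to
$$2\Big(u-\frac{2\epsilon}{d+4}\Big)+o(\epsilon).$$
By continuity, choose $u=(2+o(1))\epsilon/(d+4)$ so that the first integral vanishes. By symmetry the covariance is then scalar, and the second integral is $o(\epsilon)$. Normalization and a dilation by $1+o(\epsilon)$ give an alternative $f$ with
$$m(f)=\frac{2\epsilon}{d+4}+o(\epsilon),\qquad H^2(f,g)\lesssim\frac\epsilon d+o(\epsilon),$$
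$$\mathrm{TV}(f,g)=\frac\epsilon2\,\mathbb E_g|X_1^2-1|+O(\epsilon/d)+o(\epsilon)\gtrsim\epsilon.$$
Hence $\Omega_d(m)\gtrsim dm$ for $m\le m_0(d)$. Taking $\epsilon=c_0d/N$ gives $\epsilon_*\gtrsim d/N$ for $N\ge N_0(d)$. This finishes the proofs of Theorems 2.1 and 2.2.
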